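# The Memory Needed to Sample Dependency Trees Without Replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

Published algorithms that sample $K$ dependency trees of an $N$-word sentence without replacement remember every sample, at a cost of about $KN\log N$ bits. We determine how much of this memory is needed by a sampler that is told $K$, writes the trees in the order drawn, and cannot reread them. In the worst case, a constant fraction is needed. For every positive weighting of the complete graph and $2\le K\le N^{(N-1)/2}$, every exact sampler holds $\Omega(KN\log N)$ bits with positive probability. On a typical run, however, a constant number of bits per tree suffices. For integer weights at most $W$, we construct an exact sampler that carries $O(K+N\log(NW))$ bits from one tree to the next, in expectation. It also uses the scratch space of one run of Colbourn's algorithm, and $\widetilde O(KN^3)$ expected arithmetic operations. For any fixed $\gamma\in(0,1)$, it can be made to exceed its memory bound by $s$ bits with probability at most $2^{-(1-\gamma)s}$. For equal weights, we prove that neither the linear dependence on $K$ nor the rate of this tail can be improved.

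## 1 Introduction

Graph-based dependency parsers define a distribution over the spanning trees of a sentence, usually requiring that a single edge leave the root (Koo et al., 2007). A trained parser tends to put most of its mass on a few trees, so independent samples repeat. This makes sampling without replacement (SWOR) attractive.

Zmigrod et al. (2021) gave the first SWOR algorithm for dependency trees, building on the sampler of Colbourn et al. (1996). It draws $K$ trees over $N$ words in $O(KN^3+K^2N)$ time and $O(N^2+KN)$ words of space. Stanojević (2022) reduced the time to $O(KN^3)$, using either the trie of Shi et al. (2020) or the stochastic beam search of Kool et al. (2019). All three algorithms hold every sampled tree in memory. An application that scores each tree and then discards it has no use for this list, and a sampler with replacement does not keep one.

Three lines of theoretical work bear on whether the list is necessary. First, a uniform sample without replacement from $U$ items can be generated in $O(U)$ bits, which is optimal for a full permutation (Hagerup and Kammer, 2016; Menuhin and Naor, 2025). For trees, however, $U$ can be $N^{N-1}$. Second, sequences of $K$ distinct items are recognized by nondeterministic automata with $2^{O(K)}U^{O(1)}$ states (Ben-Basat et al., 2016; Ben Basat, 2026). These automata capture which sequences can occur, but not their probabilities. Third, Ambainis et al. (2003) studied two parties who sample a uniform pair of disjoint sets, using the spectrum of the disjointness matrix. Our rank arguments start from that matrix. We know of no earlier work that determines the memory needed for exact weighted SWOR.

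In this paper, we settle this question for samplers that know $K$ and write an ordered sample to an output they cannot read.

- **Worst case.** On every graph with $U$ trees, whatever the weights, an exact sampler sometimes holds more than $\log\binom{U}{\lfloor K/2\rfloor}-\log K$ bits (Theorem 2). So the list of Zmigrod et al. (2021) is optimal up to a constant factor on every complete graph, for $2\le K\le\sqrt U$.
- **Typical case.** For integer weights, we construct an exact sampler that holds $O(1)$ bits per tree in expectation, plus a term independent of $K$ (Theorem 6). Its expected runtime is within polylogarithmic factors of $KN^3$. For equal weights, about one bit per tree is necessary (Theorem 3).
- **In between.** On the complete graph with unit weights, the least possible probability of exceeding $s$ bits is $2^{-(1+o(1))s}$. This holds from $s\gg K+N\log N$ up to the worst-case bound (Corollary 1).

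## 2 Distributions over Samples

A **graph** $G$ has a root, $N\ge2$ other nodes, and non-negative edge weights. A **dependency tree** gives each non-root node one incoming edge, has no cycle, and uses exactly one edge out of the root. Its **weight** $w(t)$ is the product of its edge weights.

Let $\mathcal D$ be the set of dependency trees of positive weight, and let $U=|\mathcal D|$. We write $w(A)=\sum_{t\in A}w(t)$ and $Z=w(\mathcal D)$. The graph is **complete** if every possible edge has positive weight, in which case $U=N^{N-1}$ by Cayley's formula. Throughout, $2\le K\le U$ and logarithms are binary.

The **SWOR distribution** gives a sequence of distinct trees the probability

$$p_K(t_1,\dots,t_K)=\prod_{i=1}^K\frac{w(t_i)}{Z-w(t_1)-\dots-w(t_{i-1})}.\tag{1}$$

This is the distribution sampled by Zmigrod et al. (2021). Its first $k$ trees have distribution $p_k$, so a user may stop early.[^1]

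[^1]: Our lower bounds depend on the order. With equal weights, the unordered sample could be listed lexicographically with $O(\log U)$ bits of memory by selection sampling (Knuth, 1998, §3.4.2).

A **sampler** is a randomized machine with read-only access to $G$ and $K$. It writes $K$ trees, one after another, and can reread neither its output nor its past coin flips. Its **bias** is the total variation distance of its output from $p_K$. It is **exact** if the bias is zero, and **repetition-free** if it never writes a tree twice.

The **state** $\sigma_k$ is the machine's configuration, as a bit string, just after it writes the $k$th tree. The **memory** of a run is $S=\max_k|\sigma_k|$. The **peak space** is the length of the largest configuration at any time, so it also counts scratch work.

Given $\sigma_k$, the first $k$ trees are independent of the later ones. Our lower bounds use nothing else about the machine. They therefore hold with unlimited time and scratch space, and for samplers tailored to one graph.

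**Lemma 1.** *For any sampler and $s\ge0$, let the events $\mathcal A_i$ depend on the first $k$ trees and the events $\mathcal B_j$ on the later trees. Then the matrix with entries $\Pr(\mathcal A_i,\ \mathcal B_j,\ |\sigma_k|\le s)$ has rank less than $2^{s+1}$.*

*Proof.* Each entry equals $\sum_{|\sigma|\le s}\Pr(\sigma_k=\sigma)\Pr(\mathcal A_i\mid\sigma)\Pr(\mathcal B_j\mid\sigma)$. This writes the matrix as a sum of fewer than $2^{s+1}$ matrices of rank at most one. ∎

## 3 Lower Bounds

The **disjointness matrix** $\Delta$ is indexed by the $k$-subsets of a ground set. Its entry $\Delta_{AB}$ is $1$ if $A\cap B=\varnothing$ and $0$ otherwise.

**Theorem 1** (Lovász, 1979). *For a ground set of size $u\ge2k$, the eigenvalues of $\Delta$ are $(-1)^i\binom{u-k-i}{k-i}$ for $0\le i\le k$.*

These are nonzero integers and $\Delta$ is symmetric. Hence $\Delta$ is invertible, and $\Delta^{-1}$ has operator norm at most $1$.

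With equal weights, the joint distribution of the two halves of the sample is a multiple of $\Delta$, which gives the known rank bound for sampling disjoint sets. With general weights, the denominators in (1) couple the two halves and might lower the rank. We show that they lower it by a factor of at most $k$.

**Theorem 2.** *For any graph $G$, every exact sampler satisfies*

$$S>\log\binom{U}{\lfloor K/2\rfloor}-\log K$$

*with positive probability. Furthermore, this bound is $\Omega(KN\log N)$ if $G$ is complete and $K\le N^{(N-1)/2}$.*

*Proof.* Let $k=\lfloor K/2\rfloor$, and fix an ordering of each $k$-subset of $\mathcal D$. For two such subsets $A$ and $B=(b_1,\dots,b_k)$, let $P_{AB}$ be the probability that the output begins with $A$ followed by $B$. Put $z_A=Z-w(A)$ and

$$F_{AB}=\frac1{p_k(A)}\prod_{i=1}^k\frac{z_A-w(b_1)-\dots-w(b_{i-1})}{w(b_i)}.$$

If $A$ and $B$ are disjoint, then $P_{AB}F_{AB}=1$ by (1). Otherwise $P_{AB}=0$. So $P_{AB}F_{AB}=\Delta_{AB}$ in all cases.

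The product in $F_{AB}$ is a polynomial of degree $k$ in $z_A$. It has no constant term, and its coefficients $f_r(B)$ depend only on $B$. Therefore

$$\Delta_{AB}=\sum_{r=1}^k\frac{z_A^r}{p_k(A)}\,P_{AB}\,f_r(B).$$

Each summand is $P$ with its rows and columns rescaled. By Theorem 1, $\binom Uk\le k\operatorname{rank}P$.

Suppose that $|\sigma_k|\le\log\binom Uk-\log K$ almost surely. Then Lemma 1 gives $\operatorname{rank}P<\frac2K\binom Uk\le\frac1k\binom Uk$, a contradiction. The last claim follows from $\binom Uk\ge(U/k)^k$ and $U=N^{N-1}$. ∎

### 3.1 Equal Weights

Theorem 2 does not say how often the memory is large. We now bound this probability when all trees have the same weight. The first bound is a probabilistic form of the counting argument used for permutations and automata (Hagerup and Kammer, 2016; Ben-Basat et al., 2016).

**Theorem 3.** *For any graph whose trees have equal weight, any exact sampler, $1\le k<K$ and $s\ge0$,*

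$$\Pr(|\sigma_k|\le s)\le2^{s+1}\Big/\binom Kk.$$

*In particular, $\Pr(S\le s)\le(K+1)2^{s+1-K}$.*

*Proof.* Fix a state $\sigma$ of positive probability. Let $T$ be the set of trees that can occur among the first $k$ given $\sigma_k=\sigma$. No tree of $T$ can occur later given $\sigma$, since conditional independence would then give a repetition positive probability.

So $\sigma_k=\sigma$ implies that the sampled trees lying in $T$ are exactly the first $k$. Given the set of all $K$ sampled trees, the first $k$ form a uniformly random $k$-subset. Hence $\Pr(\sigma_k=\sigma)\le1/\binom Kk$, and we sum over the states of length at most $s$. For the last claim, take $k=\lfloor K/2\rfloor$. ∎

Theorem 3 also shows why $K$ must be known. A sampler that can continue until the trees run out is an exact sampler for $K=U$. With equal weights, it holds nearly $\log\binom Uk$ bits after $k$ trees on almost every run.

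For the upper tail, we restrict $\Delta$ to a set of trees just large enough to defeat $s$ bits.

**Theorem 4.** *For any graph whose trees have equal weight, any repetition-free sampler with bias $\varepsilon$, and any $s$ with $K\le s\le\log\binom{U}{\lfloor K/2\rfloor}-2$,*

$$2\varepsilon+\Pr(S>s)\ge2^{-s-4}.$$

*Proof.* Let $k=\lfloor K/2\rfloor$, and call the left-hand side $\delta$. Let $Q_{AB}$ be the probability that the first $k$ trees form the set $A$, the next $k$ form the set $B$, and $|\sigma_k|\le s$. Let $\nu$ be the number of ordered disjoint pairs $(A,B)$, and put $R=\Delta-\nu Q$.

The sampler is repetition-free, so $R$ vanishes on intersecting pairs. Under $p_K$, each disjoint pair has probability $1/\nu$, so $\sum_{A,B}|\Delta_{AB}/\nu-Q_{AB}|\le\delta$. Equivalently, the average of $|R_{AB}|$ over disjoint pairs is at most $\delta$.

Let $u\ge2k$ be the least integer with $n:=\binom uk\ge2^{s+2}$. The upper bound on $s$ gives $u\le U$. Since $\binom{2k}k\le2^s$, we have $u>2k$, and so

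$$n=\frac u{u-k}\binom{u-1}k<2^{s+3}.$$

A uniform disjoint pair inside a uniform $u$-subset of $\mathcal D$ is a uniform disjoint pair in $\mathcal D$. So for some $u$-subset, the average of $|R_{AB}|$ over its disjoint pairs is at most $\delta$. Restrict $\Delta$, $Q$ and $R$ to the $k$-subsets of that set. They are now $n\times n$ matrices with $\sum|R_{AB}|\le\delta n^2$.

By Lemma 1, $\operatorname{rank}Q<n/2$. Let $\Pi$ be the orthogonal projection onto the kernel of $Q$, so that $R\Pi=\Delta\Pi$. By Theorem 1, $\Pi\Delta^{-1}$ has operator norm at most $1$, so its entries are at most $1$ in absolute value. Therefore

$$\frac n2\le\operatorname{tr}\Pi=\operatorname{tr}(R\,\Pi\Delta^{-1})\le\sum_{A,B}|R_{AB}|\le\delta n^2.$$

This gives $\delta\ge1/(2n)\ge2^{-s-4}$. ∎

## 4 Partitioning the Trees

We now turn to the construction. From here on, the edge weights are integers in $[0,W]$, and $b=\lceil N\log(NW)\rceil$, so that $K\le U\le Z<2^b$. We work on a random-access machine and count arithmetic operations on $O(b)$-bit integers. Drawing $O(b)$ random bits counts as one operation. All our random choices have rational probabilities and are made exactly, by rejection.

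A **prefix** specifies the incoming edges of the first few nodes. Its **mass** is the total weight of the trees that extend it. A **descent** starts at the empty prefix and extends it one edge at a time. At each step it learns the masses of all one-edge extensions and may move to any of positive mass.

The version of Colbourn's algorithm in Zmigrod et al. (2021, §§4–5) performs a descent in $O(N^3)$ operations. It needs $O(N^2b)$ bits of scratch space if the inverse Laplacian is stored as an integer adjugate and determinant (Bareiss, 1968). Descents will be our only access to the graph.

Lay out the trees in lexicographic order on $[0,Z)$, giving each tree $t$ a half-open interval of length $w(t)$. Every prefix then occupies an interval. One descent finds the tree that covers a given point, together with its endpoints. This is the weighted form of the unranking of Colbourn et al. (1996).

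We use two standard data structures. A rank query counts the occurrences of a symbol up to a position, and a select query finds its $i$th occurrence.

**Theorem 5** (Navarro and Sadakane, 2014, Theorems 1 and 3 of the arXiv version).

1. *An ordered tree with $n$ nodes can be indexed from its parenthesis string in $O(n)$ time and $O(n)$ bits. The index returns the $i$th child of a node, and the number of leaves below a node, in constant time.*
2. *A string of length $n$ over a fixed alphabet, with empirical symbol entropy $H_0$, can be kept in $nH_0+o(n)$ bits. Rank, select, insertion and deletion take $O(\log n)$ time.*

Our first step divides the trees into $O(K)$ intervals, called **cells**. Storing their endpoints would take $b$ bits each, so we store only enough to recompute them.

**Lemma 2.** *For any graph and any constant $\lambda\ge8$, there is a partition of $\mathcal D$ into possibly empty intervals $C_1,\dots,C_J$ with $J\le16\lambda K$, and there are integers $0\le c_j\le w(C_j)$ with sum $c$, such that:*

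1. *$c_j=w(C_j)$ unless $C_j$ is a single tree.*
2. *Either $c=0$, or $J\ge\lambda K$ and $c_j=\min(w(C_j),2\theta)$ for a known $\theta\ge1$ with $2\theta\le8c/J$.*

*Furthermore, an index of $O(K+b)$ bits returns the endpoints of $C_j$ and the value $c_j$ in $O(1)$ descents. Building it takes $O(K\log b)$ descents and $O(K+N^2b)$ bits.*

*Proof.* Fix a power of two $\theta$ with $1\le\theta\le Z$. Call a prefix or a tree **heavy** if its mass is at least $\theta$. The heavy prefixes form a trie. Let $h\ge1$ be its number of leaves.

*The cells.* The leaves occupy disjoint intervals. Together with the gaps around them, they cut $[0,Z)$ into $2h+1$ possibly empty segments. Each heavy tree is a segment by itself, and we make it one cell. Any other segment, of length $\ell$, is cut into $\lceil\ell/\theta\rceil$ windows of length $\theta$, the last possibly shorter. The trees whose left endpoints lie in one window form a cell, of weight less than $2\theta$.

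Let $J(\theta)$ be the number of cells, and let $\Phi(\theta)=\sum_t\min(1,w(t)/\theta)$. Each leaf contributes at least $1$ to $\Phi$, so $1\le h\le\Phi$. The trees that are not heavy weigh at most $\theta\Phi$ in total. Each cell contributes at most $2$ to $\Phi$. Hence

$$\Phi(\theta)/2\le J(\theta)\le2h+1+\Phi(\theta)\le4\Phi(\theta).\tag{2}$$

*The threshold.* If $J(1)<\lambda K$, take $\theta=1$. Every cell is then a single tree, and we set all $c_j=0$.

Otherwise, note that the largest admissible $\theta$ has $\Phi<2$, and so $J<8$. A binary search that maintains $J\ge\lambda K$ at its lower end and $J<\lambda K$ at its upper end finds $\theta$ with $J(\theta)\ge\lambda K>J(2\theta)$. Since $\Phi(\theta)\le2\Phi(2\theta)$, (2) gives $J(\theta)\le16\lambda K$. Set $c_j=\min(w(C_j),2\theta)$. Then $c\ge\theta\Phi\ge\theta J/4$, as required.

The search makes $O(\log b)$ tests. A test lists the leaves from left to right, with one descent each, and stops once it has counted $\lambda K$ cells. Every leaf yields a cell, so a test takes $O(K)$ descents.

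*The index.* Suppress the trie nodes that have one child. Fewer than $2h\le2J$ nodes remain, and we store their shape, without labels, by Theorem 5.

This shape lets one descent find the $i$th leaf. At every step the descent sees which extensions are heavy. If there is one, it follows it. If there are several, it is at a stored node, and the leaf counts of that node's children tell it which to follow.

We also store the number of cells in each segment in unary, in $O(J)$ bits. Given $j$, rank and select identify its segment and window. Then $O(1)$ descents find the ends of the segment and the tree boundaries at the ends of the window. ∎

### 4.1 Sampling the Excess

The **excess** of cell $j$ is $e_j=w(C_j)-c_j$. It is positive only for cells that are single trees. Every cell starts **live**, and we **kill** a single-tree cell when its tree is written. Let $E$ be the total excess of the live cells.

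**Lemma 3.** *A table of $O(K+b)$ bits can maintain $E$, kill a cell, and, when $E>0$, sample a live cell $j$ with probability $e_j/E$. It is built with $O(K)$ descents. Each operation takes $O(\log b)$ descents and $O(\log K)$ further steps in expectation.*

*Proof.* Store $E$ exactly, and one bit per cell for liveness. Group the cells into blocks of $\lceil\log b\rceil$, and put a balanced binary tree of height $d=O(\log K)$ over the blocks.

A leaf stores the live excess of its block, and an internal node stores the sum of its children's values. Each value is rounded up to $\lceil\log(d+1)\rceil+1$ significant bits. It then fits in $O(\log b)$ bits, and the rounding increases it by a factor of at most $1+1/(d+1)$. So the tree takes $O(K+\log b)$ bits, and its root value is at most $3E$.

To sample, walk down from the root, moving to each child with probability its value divided by the current value. At a leaf, recompute the excesses of the block, and choose live cell $j$ with probability $e_j$ divided by the leaf's value. With any leftover probability, restart. One attempt returns $j$ with probability $e_j$ divided by the root value. So the result is exact, and at most three attempts are expected.

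Killing a cell recomputes one block and its ancestors. ∎

## 5 Sampling by Rehearsal

If $c>0$, define a flattened distribution $q$ that picks cell $j$ with probability $c_j/c$ and then a tree of $C_j$ in proportion to its weight. By Lemma 2, every tree has positive probability and every cell has probability at most $8/J$. We can pick a cell by proposing a uniform $j$ and accepting with probability $c_j/(2\theta)$, which takes at most eight trials in expectation.

Let $y_1,y_2,\dots$ be independent **draws** from $q$. Let $M$ be the first time at which they include $K$ distinct trees. If $c=0$, there are no draws and $M=0$.

Consider the following process, run in rounds until $K$ trees have been written. With probability $E/(E+c)$, select the tree of a live cell sampled by Lemma 3. Otherwise, select the next unused draw. Write the selected tree unless it has been written before.

**Lemma 4.** *The output of this process has distribution $p_K$. It uses no draw after $y_M$ and lasts at most $K+M$ rounds.*

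*Proof.* Condition on the earlier rounds, and let $t\in C_j$ be unwritten. If $C_j=\{t\}$, the next round selects $t$ with probability $(e_j+c_j)/(E+c)=w(t)/(E+c)$. Otherwise $e_j=0$ and $q(t)=w(t)/c$, which gives the same value. A round that selects a written tree changes neither $E$ nor the output. So the next tree written is chosen from the unwritten trees in proportion to weight.

Every used draw has been written, so the process has ended once $y_M$ is used. Every round that uses no draw writes a tree. ∎

Before writing anything, our sampler rehearses $y_1,\dots,y_M$. It decides just enough about them to know which are equal, and it does not record their order. It later replays them, filling in the undecided parts with fresh coins.[^2]

[^2]: Describing correlated variables by a random dyadic box, inside which they are independent, is the method of Li and El Gamal (2017) for exact distributed simulation. Splitting by midpoints, as below, is the alphabetic code of Gilbert and Moore (1959).

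### 5.1 The Sketch

A bit string $v$ selects a subinterval of cell $j$ by repeated halving, of length $2^{-|v|}w(C_j)$. The **node** $C_{j,v}$ consists of the trees whose midpoints lie in that subinterval. Its depth is $|v|$, and its children $C_{j,v0}$ and $C_{j,v1}$ partition it.

The trees of a node are consecutive. We find their interval by unranking the two ends of the subinterval and checking the midpoints of the trees found there. One more descent tests whether the node is a single tree.

If a node has at least two trees, the distance between its first and last midpoints is at least half its weight. Hence

$$|C_{j,v}|\ge2\quad\Longrightarrow\quad w(C_{j,v})\le2^{1-|v|}\,w(C_j).\tag{3}$$

In particular, such a node has depth at most $b$.

Given some draws, call a node **open** if it has at least two trees and contains at least two of the draws, counted with multiplicity. The **home** of a draw is the shallowest node containing it that is not open. Distinct homes are disjoint, and a home with several draws is a single tree. So two draws are equal exactly when they have the same home.

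The **sketch** of $y_1,\dots,y_M$ records their $K$ homes and the number of draws in each. It also marks the home of $y_M$, which contains no other draw.

**Lemma 5.** *Given the sketch, the homes of $y_1,\dots,y_{M-1}$ are a uniformly random ordering of the unmarked homes, taken with multiplicity. Given this ordering too, the draws are independent, and each is distributed in its home in proportion to weight.*

*Proof.* Fix a sketch of positive probability with $m$ draws. Consider any sequence whose $m$th term is in the marked home and whose earlier terms fill the other homes with the recorded counts.

These counts determine the number of draws in each home and each ancestor of a home, and hence which of these nodes are open. So the sequence has the recorded homes. Its first $m-1$ terms therefore include $K-1$ distinct trees, and its last term is new. Thus it has $M=m$ and yields the given sketch. Conversely, every sequence yielding the sketch has this form.

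Such a sequence has probability $\prod_{i\le m}q(y_i)$. This is symmetric in the draws and factorizes over them, and $q$ is proportional to $w$ within a cell. ∎

We build the sketch one draw at a time, by deferred decisions. A draw from $q$ is a choice of cell followed by successive choices of a child, each in proportion to weight. We make such a choice only when the draw sits at an open node.

A new draw thus walks down through the open nodes of its cell. If it reaches a node that has several trees and holds one earlier draw, that node opens and both draws continue. The choices not yet made are independent given the current homes, so this produces the sketch with the correct distribution. We stop when there are $K$ homes.

### 5.2 Storing the Sketch

We encode the nodes that contain draws recursively.

- A home is encoded by one token $\bullet$ per draw. The last draw $y_M$ has the token $\star$ instead.
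- An open node whose draws all lie in one child is encoded by that child's bit, followed by that child's code.
- Any other open node is encoded by its children's codes, in parentheses and separated by a comma.

We concatenate the codes of the cells, each followed by a separator. A cell without draws has the empty code. During the replay, a used token is changed to $\circ$.

The string is stored by Theorem 5. Rank and select locate a cell's code or a uniformly random $\bullet$. One scan of a cell's code finds the home of a token or the place for a new draw.

Fix $\gamma\in(0,1)$. There is a constant $a\ge1$, depending only on $\gamma$, such that a string with $x$ bit symbols and $y$ other symbols occupies at most

$$(1+\gamma)x+a(y+1)\tag{4}$$

bits, including a constant number of pointers into it. To see this, give each bit symbol probability $2^{-1-\gamma/2}$, and share the remainder among the other symbols. The empirical entropy is at most the cross-entropy with this distribution. The lower-order terms are at most $\frac\gamma2(x+y)$ plus a constant.

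We now set $\lambda=\lceil2^{a+6}/(1-2^{-\gamma^2})\rceil$ in Lemma 2. All hidden constants below depend only on $\gamma$.

Call a draw **crowded** if an earlier draw lies in the same cell. Let $X_i$ be the depth of the home of $y_i$ just after its insertion, which is zero unless $y_i$ is crowded. Define

$$Y=\sum_{i\le M,\ y_i\text{ crowded}}\bigl(a+(1+\gamma)X_i\bigr).$$

**Lemma 6.** *The stored sketch never occupies more than $Y+O(K)$ bits. Furthermore, $\mathbb E\bigl[2^{(1-\gamma)Y}\bigr]\le2^K$.*

*Proof.* We may assume $c>0$. Inserting $y_i$ opens at most $X_i$ nodes, so there are at most $\sum_iX_i$ bit symbols. There are at most $K$ homes, so fewer than $K$ nodes have draws in both children. Hence there are at most $J+M+3K$ other symbols. Uncrowded draws are distinct trees, so at most $K$ of the $M$ draws are uncrowded. The first claim now follows from (4).

For the second claim, condition on $y_1,\dots,y_{i-1}$, and suppose that they include fewer than $K$ distinct trees. They occupy fewer than $K$ cells, so $y_i$ is crowded with probability at most $8K/J\le8/\lambda$.

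If $X_i\ge\ell\ge1$, then $y_i$ lies in a node of depth $\ell-1$ that has at least two trees and contains an earlier draw. There are fewer than $K$ such nodes. By (3), each has probability at most $2^{2-\ell}\cdot8/J$. So for every $\ell\ge0$,

$$\Pr(y_i\text{ is crowded and }X_i\ge\ell\mid y_1,\dots,y_{i-1})\le\frac{32}\lambda\,2^{-\ell}.\tag{5}$$

Let $\xi_i=2^{(1-\gamma)(a+(1+\gamma)X_i)}$ if $y_i$ is crowded, and $\xi_i=\frac12$ otherwise. By (5) and the choice of $\lambda$,

$$\mathbb E[\xi_i\mid y_1,\dots,y_{i-1}]\le\frac12+\frac{32}\lambda\,2^a\sum_{\ell\ge0}2^{-\gamma^2\ell}\le1.$$

The running product of the $\xi_i$, stopped at $M$, is therefore a non-negative supermartingale. Since $M$ is almost surely finite, Fatou's lemma gives $\mathbb E\prod_{i\le M}\xi_i\le1$. This product is at least $2^{(1-\gamma)Y-K}$. ∎

### 5.3 The Sampler

Figure 1 combines the rehearsal with the process of Lemma 4.

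```
def rehearsed_swor(G, K):
    build the cells (Lemma 2) and the excess table (Lemma 3)
    if c > 0:                                          ▷ rehearsal
        while the sketch has fewer than K homes:
            pick a cell j with probability c_j / c
            insert a new draw into cell j
        give the last draw the token ⋆
    while fewer than K trees have been written:        ▷ replay
        with probability E / (E + c):
            pick a live cell j with probability e_j / E
            t ← the tree in C_j;  seen ← false
        otherwise:
            take a uniformly random •, or the ⋆ if no • is left
            (j, v) ← the home of this token
            seen ← (cell j is not live) or (this home has a ∘)
            change the token to ∘
            t ← the tree at a uniform point of the interval of C_{j,v}
        if not seen:
            write t
            if C_j = {t}: kill cell j
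```

*Figure 1: Exact SWOR without a list of the sampled trees. The interval of a node is the union of the intervals of its trees.*

**Theorem 6.** *For every $\gamma\in(0,1)$ there is a constant $\kappa$ such that, for any graph with integer weights in $[0,W]$ and any $2\le K\le U$, `rehearsed_swor` is exact and satisfies*

$$\Pr\bigl(S>\kappa(K+b)+s\bigr)\le2^{-(1-\gamma)s}\qquad\text{for all }s\ge0,$$

*where $b=\lceil N\log(NW)\rceil$. The same bound holds for its peak space with $N^2b$ in place of $b$. Furthermore, it performs $O(KN^3\log^3(Kb))$ operations in expectation.*

*Proof.* *Correctness.* By Lemma 5, the replayed draws have the distribution of $y_1,\dots,y_M$. They are independent of the other coins in the replay.

A replayed tree has been written before exactly when it equals an earlier draw or was selected through its excess. In the first case its home has a $\circ$, and in the second its cell has been killed. Conversely, either of these conditions implies that the tree has been written. So `seen` is correct, and the replay is the process of Lemma 4.

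*Memory.* By Lemmas 2, 3 and 6, the index, table, sketch and counters take $Y+O(K+b)$ bits. All other work fits in $O(N^2b)$ bits of scratch space, which is not carried from one tree to the next. Markov's inequality and Lemma 6 give

$$\Pr\Bigl(Y>\frac K{1-\gamma}+s\Bigr)\le2^{-(1-\gamma)s},\tag{6}$$

which proves both space bounds.

*Runtime.* We have $M\le K+Y$, so $\mathbb E M=O(K)$. Building the index, picking cells and using the table therefore take $O(K\log b)$ descents and $O(K\log K)$ further steps in expectation.

Inserting or replaying a draw takes $O(L)$ descents and string operations, where $L$ is the final length of the longest cell code. A cell's code has length $O(\sum_i(1+X_i))$, summed over its draws. Let $m=\lceil K+2K/(1-\gamma)\rceil$. Except with probability $O(K^{-4})$, the following three statements hold.

- By (6), $K+Y\le m$, and so $M\le m$.
- Each cell receives $O(\log K)$ of the first $m$ draws, since its count is binomial with mean $O(1)$.
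- By (5), $X_i=O(\log K)$ for all $i\le\min(m,M)$.

In that case $L=O(\log^2K)$, and the sketch costs $O(KN^3\log^3K)$ operations.

In every case the sketch costs $O(N^3(K+Y)^3)$ operations, and (6) gives $\mathbb E(K+Y)^6=O(K^6)$. By the Cauchy–Schwarz inequality, the exceptional event adds $O(N^3K^3\cdot K^{-2})=O(KN^3)$ to the expectation. ∎

Theorems 4 and 6 together determine the tail. They also determine the bias that a hard memory limit forces.

**Corollary 1.** *Consider complete graphs with unit weights. Let $N$, $K$ and $s$ vary so that $s/(K+N\log N)\to\infty$ and $s\le\log\binom{U}{\lfloor K/2\rfloor}-2$. Then both of the following equal $2^{-(1+o(1))s}$:*

1. *the infimum of $\Pr(S>s)$ over exact samplers;*
2. *the infimum of the bias over repetition-free samplers that always have $S\le s$.*

*Proof.* Theorem 4 bounds both quantities below by $2^{-s-5}$. Here $b=O(N\log N)$, so Theorem 6 bounds the first by $2^{-(1-\gamma-o(1))s}$ for every fixed $\gamma$.

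For the second, track $Y$ during the rehearsal, and abandon the rehearsal if the memory bound $Y+O(K+b)$ would exceed $s$. Nothing has been written at that point. We can therefore write the first $K$ trees in lexicographic order instead, which needs $O(b)$ bits of memory. This sampler is repetition-free. By (6), it agrees with the exact sampler except with probability $2^{-(1-\gamma-o(1))s}$. Since $\gamma$ is arbitrary, both claims follow. ∎

## 6 Conclusion

We have shown how far the space used by the SWOR algorithm of Zmigrod et al. (2021) can be reduced when the ordered sample is written out as it is drawn. A bound that must hold on every run can be improved by only a constant factor in its $KN\log N$ term, on any complete graph with $K\le\sqrt U$. For integer weights and known $K$, a bound in expectation can replace that term by $O(K)$, with no bias and nearly the runtime of Stanojević (2022). Our constants are large, and we have not tried to make the construction practical. The exact number of bits needed per tree, which is at least one for equal weights, remains open.

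## References

Andris Ambainis, Leonard J. Schulman, Amnon Ta-Shma, Umesh Vazirani, and Avi Wigderson. 2003. The quantum communication complexity of sampling. *SIAM Journal on Computing*, 32(6).

Erwin H. Bareiss. 1968. Sylvester's identity and multistep integer-preserving Gaussian elimination. *Mathematics of Computation*, 22.

Ran Ben Basat. 2026. Breaking the $4^k$ barrier for the $k$-distinct language. arXiv:2607.25381.

Ran Ben-Basat, Ariel Gabizon, and Meirav Zehavi. 2016. The $k$-distinct language: Parameterized automata constructions. *Theoretical Computer Science*, 622.

Charles J. Colbourn, Wendy J. Myrvold, and Eugene Neufeld. 1996. Two algorithms for unranking arborescences. *Journal of Algorithms*, 20(2).

Edgar N. Gilbert and Edward F. Moore. 1959. Variable-length binary encodings. *Bell System Technical Journal*, 38(4).

Torben Hagerup and Frank Kammer. 2016. Succinct choice dictionaries. arXiv:1604.06058.

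Donald E. Knuth. 1998. *The Art of Computer Programming*, volume 2, third edition. Addison-Wesley.

Terry Koo, Amir Globerson, Xavier Carreras, and Michael Collins. 2007. Structured prediction models via the matrix-tree theorem. In *EMNLP-CoNLL*.

Wouter Kool, Herke van Hoof, and Max Welling. 2019. Stochastic beams and where to find them: The Gumbel-top-$k$ trick for sampling sequences without replacement. In *ICML*.

Cheuk Ting Li and Abbas El Gamal. 2017. Distributed simulation of continuous random variables. *IEEE Transactions on Information Theory*, 63(10).

László Lovász. 1979. On the Shannon capacity of a graph. *IEEE Transactions on Information Theory*, 25(1).

Boaz Menuhin and Moni Naor. 2025. Shuffling cards when you are of very little brain: Low memory generation of permutations. arXiv:2505.01287.

Gonzalo Navarro and Kunihiko Sadakane. 2014. Fully functional static and dynamic succinct trees. *ACM Transactions on Algorithms*, 10(3). arXiv:0905.0768.

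Kensen Shi, David Bieber, and Charles Sutton. 2020. Incremental sampling without replacement for sequence models. In *ICML*.

Miloš Stanojević. 2022. Unbiased and efficient sampling of dependency trees. In *EMNLP*. arXiv:2205.12621.

Ran Zmigrod, Tim Vieira, and Ryan Cotterell. 2021. Efficient sampling of dependency structures. In *EMNLP*. arXiv:2109.06521.
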